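# Approximate Bayes Factors in Complex Linear Systems with Strong Effects and Growing Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen (2014) proposed a plug-in approximation to the Bayes factor for $s$ multivariate regressions with $r$ responses, $p$ predictors and unknown error covariances. Its stated relative error, $O(n^{-1})$, concerns fixed dimensions, and we show that it fails under fixed alternatives. We study a calibrated Laplace approximation and prove non-asymptotic error bounds that allow strong effects, collinear designs, singular priors and growing $p$, $r$ and $s$. For a bounded number of subgroups and any prior covariance that does not conflict strongly with the true effects, the relative error vanishes when $\max(p,r)\le cn$ and $pr\min(p,r)^2=o(n^2)$. The latter threshold is exact for this approximation. In fixed dimensions the error is of order $n^{-2}$ at every effect supported by the prior, and the number of subgroups may greatly exceed $n$. A companion bound covers scale-invariant priors.

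## 1 Introduction

Genetic association studies compare very many linear models, so they need Bayes factors that are cheap to evaluate. With normal priors and known error variances a closed form is available, and it is common to insert estimated variances into it (Wakefield, 2009; Wen and Stephens, 2014; Wen, 2015). For systems of simultaneous multivariate regressions (SSMR), Proposition 1 of Wen (2014) states that the resulting approximation satisfies
$$\mathrm{BF}=\mathrm{ABF}\cdot\prod_{i=1}^s\bigl(1+O(n_i^{-1})\bigr).\tag{1}$$
Two situations lie outside the derivation of (1).

**Motivating Example 1: Strong eQTLs.** A variant may explain a fixed fraction of the variance of an expression trait. The amplitude held fixed in the Laplace argument for (1) then varies exponentially with $n$. We show that the error of ABF does too.

**Motivating Example 2: Many Phenotypes, Variants or Studies.** The number of phenotypes or variants may be proportional to $n$, and a meta-analysis may combine many small studies. The constant in (1) depends on all these dimensions.

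General theory covers part of this ground. Tierney and Kadane (1986) obtained $O(n^{-2})$ errors for ratios of Laplace approximations in fixed dimension. Integrals of growing dimension $d$ were studied by Shun and McCullagh (1995), Barber et al. (2016) and Katsevich (2024). Ogden (2018) obtained errors that add over groups in structured random-effects models. The strongest general result we know is that of Katsevich and Katsevich (2026). Under uniform derivative and growth conditions, their expansion uses derivatives up to order $2L$ and has remainder $d^{L+1}/n^L$, up to logarithms. With second derivatives alone this is $d^2/n$, and every order requires $d=o(n)$. In the SSMR model $d=spr$ or $d=sr(r+1)/2$, according to which parameter is integrated out exactly.

In this paper we use one mode and one Hessian, and obtain an error whose leading term is
$$spr\,\min(p,r)^2/n^2,$$
up to a logarithm of $s$. For example, the error vanishes when $s=1$, $r=cn$ and $p=n^{1/4}$. It also vanishes when $p,r$ are fixed and $s=n^{3/2}$. In each case both values of $d$ are much larger than $n$.

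The construction uses known devices. Calibrating a Laplace approximation at a case where the integral is known follows Tierney and Kadane (1986) and, for matrix integrals, Butler and Wood (2002). The two Wishart representations of a matrix $t$ kernel go back to Dickey (1967). Our contribution is the error analysis.

## 2 The SSMR Model

### 2.1 Model Description and Priors

For $i=1,\dots,s$, let
$$Y_i=X_{c,i}B_{c,i}+X_{g,i}B_{g,i}+E_i .$$
Here $Y_i$ is $n_i\times r$, the controls $X_{c,i}$ have full column rank $q_i$, and $X_{g,i}$ has $p$ columns. All error rows are independent, and those of $E_i$ are $\mathrm N(0,\Sigma_i)$.

We use the priors of Wen (2014). Each $B_{c,i}$ has a flat prior. The precisions $\Sigma_i^{-1}$ are independent, with densities proportional to
$$\det(\Sigma_i^{-1})^{(\nu_i+q_i)/2}\exp\bigl(-\tfrac12\nu_i\operatorname{tr}H_i\Sigma_i^{-1}\bigr),\qquad \nu_i\ge0,\ H_i\succeq0.$$
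The case $\nu_i=0$ is the non-informative limit. The vector $\beta_g$ of all entries of the $B_{g,i}$ is $\mathrm N(0,W_g)$, in one of two forms.

1. *Fixed prior:* $W_g$ is any positive semidefinite matrix not depending on the $\Sigma_i$.
2. *Scale-invariant prior:* dividing each coefficient by the error standard deviation of its response and subgroup gives a $\mathrm N(0,U_g)$ vector, for any fixed positive semidefinite $U_g$.

We write BF for the Bayes factor of this model against $\beta_g=0$.

### 2.2 Notation

Let $G_i$ be the residual of $X_{g,i}$ after regression on $X_{c,i}$. Let its rank be $p_i\ge1$, and let the columns of $O_i$ be an orthonormal basis of its column space. Let $R_i$ be $\nu_iH_i$ plus the residual cross-product matrix from regressing $Y_i$ on $(X_{c,i},X_{g,i})$. We assume $R_i\succ0$. Put
$$N_i=n_i+\nu_i+r+1,\quad N=\min_iN_i,\quad a=\max(p,r),\quad b=\min(p,r),$$
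$$z_i=\sqrt{N_i}\,R_i^{-1/2}Y_i'O_i,\qquad \theta_i=\sqrt{N_i}\,R_i^{-1/2}B_{g,i}'G_i'O_i .$$
**Under a fixed prior, we transpose $z_i$ and $\theta_i$ whenever $p_i<r$.** They then have at most $b$ rows and $a$ columns. Under either prior, $b_i$ denotes their number of rows.

An *array* is a list of matrices shaped like $z=(z_1,\dots,z_s)$, with the entrywise inner product. Its rank is the sum of the ranks of its blocks. Let $K$ be the prior covariance operator of the array $\theta$.

Let $\mathcal S$ be the space of real symmetric block-diagonal matrices with blocks of orders $b_i$. These act on arrays by $(Az)_i=A_iz_i$. We write Tr and Det for operators on arrays, $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. On $\mathcal S$ we also use
$$\langle A,A'\rangle_N=\tfrac12\sum_iN_i\operatorname{tr}A_iA_i',\qquad \mathcal D(X)=\operatorname{tr}X-\log\det(I+X).$$

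## 3 Results on Bayes Factors

### 3.1 An Exact Representation

For positive definite $\Omega\in\mathcal S$, define
$$F(\Omega)=-\tfrac12\log\operatorname{Det}(I+K\Omega)-\tfrac12\langle z,(\Omega^{-1}+K)^{-1}z\rangle .$$
Under the scale-invariant prior, $K=K(\Omega)$ is evaluated at $\Sigma_i=R_i^{1/2}\Omega_i^{-1}R_i^{1/2}/N_i$.

**LEMMA 1.** *Let the $\Omega_i$ be independent Wishart matrices with $N_i$ degrees of freedom and mean $I$. Then*
$$\mathrm{BF}=B_0\,\mathbb E\,e^{F(\Omega)},\qquad B_0=\prod_i\det(I+z_iz_i'/N_i)^{N_i/2}.$$

*Proof.* See Appendix A. ∎

### 3.2 The Calibrated Approximation

Put $\ell(\Omega)=F(\Omega)-\frac12\sum_iN_i\mathcal D(\Omega_i-I)$. Since $F\le0$ and $\mathcal D$ is coercive, $\ell$ attains its maximum.

**DEFINITION 1.** *Let $\check\Omega$ maximize $\ell$. Let $\mathcal H$ be the Hessian at zero, with respect to $\langle\cdot,\cdot\rangle_N$, of $X\mapsto F(\check\Omega^{1/2}(I+X)\check\Omega^{1/2})$. The calibrated Bayes factor is*
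$$\mathrm{CBF}=B_0\,e^{\ell(\check\Omega)}\det(I-\mathcal H)^{-1/2}.$$

Under a fixed prior the ingredients are explicit. At any positive definite $\Lambda\in\mathcal S$, set
$$P=(I+\Lambda^{1/2}K\Lambda^{1/2})^{-1},\qquad \bar P=I-P,\qquad M=P\Lambda^{1/2}z .$$
Define $T(\Lambda)\in\mathcal S$ by $\operatorname{tr}(TA)=\operatorname{Tr}(\bar PA)+\langle M,AM\rangle$ for $A\in\mathcal S$. At $\Lambda=\check\Omega$,
$$N_i(I-\check\Omega_i)=T_i,\qquad \langle A,\mathcal HA\rangle_N=\tfrac12\operatorname{Tr}(\bar PA\bar PA)+\langle AM,\bar PAM\rangle.\tag{2}$$

**NOTE 1.** *The first equation in (2) is the fixed-point equation of the EM algorithm that treats $\theta$ as missing. The factor $B_0e^{\ell(\check\Omega)}$ is a mean-field variational lower bound. The determinant is related to the linear response correction of Giordano et al. (2015).*

### 3.3 Error Bounds for Fixed Priors

Accuracy depends on the conflict between the prior and the data. We measure it by
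$$\chi^2=\langle z,(I+K)^{-1}z\rangle,\qquad \kappa(\Lambda)=\sup_{\Delta\ne0}\frac{\langle\Delta,M\rangle^2}{\operatorname{rank}(\Delta)\,\langle\Delta,P\Delta\rangle},\qquad\kappa=\kappa(\check\Omega),$$
where $\Delta$ ranges over arrays. For full-rank designs, $\chi^2=\hat\beta_g'(\hat V_g+W_g)^{-1}\hat\beta_g$, where $\hat V_g$ is the covariance of the least squares estimate $\hat\beta_g$ at $\Sigma_i=R_i/N_i$. Unlike the Wald statistic, it stays bounded in probability at any fixed effect supported by the prior. The quantity $\kappa$ measures conflict per unit of rank and can be much smaller than $\chi^2$.

**PROPOSITION 1.** *For each $\delta\in(0,1)$ there are $c,C>0$ with the following property. For any data and any fixed prior, let*
$$\varepsilon=\frac{b\,(b+\log s)(spr+\chi^2)}{N^2}+\frac{b^2\chi^4}{N^3}.$$
*If $a\le(1-\delta)N$, $\kappa\le cN$ and $\varepsilon\le c$, then $I-\mathcal H\succ0$ and*
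$$|\log\mathrm{BF}-\log\mathrm{CBF}|\le C\varepsilon .$$
*Moreover, $\kappa\le\chi^2$ always holds.*

*Proof.* See Appendices B and C. ∎

The closed-form condition $\chi^2\le cN$ therefore implies the condition on $\kappa$, and it makes the second term of $\varepsilon$ redundant. For a full-rank design and $W_g\succeq wI$, it holds whenever $|\hat\beta_g|^2\le cwN$.

For singular or concentrated priors, $\chi^2$ can be of order $spr\gg N$ even under the null. The next result covers these priors. For true parameters $(\beta_g,\Sigma_1,\dots,\Sigma_s)$, let
$$\lambda=\min_{\tilde\beta\in\operatorname{range}W_g}\Bigl\{\sum_i\bigl|G_i(B_{g,i}-\tilde B_i)\Sigma_i^{-1/2}\bigr|^2+\tilde\beta'W_g^+\tilde\beta\Bigr\},$$
where the $\tilde B_i$ are the coefficient matrices of $\tilde\beta$. Thus $\lambda=0$ under the null, and $\lambda\le\beta_g'W_g^+\beta_g$ when the prior supports $\beta_g$.

**PROPOSITION 2.** *There is an absolute constant $c>0$ with the following property. Let the data follow any sequence of SSMR models, analyzed with arbitrary fixed priors, such that*
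$$n=\min_in_i\to\infty,\qquad \max(p,r,q_1,\dots,q_s,\lambda)\le cn,\qquad \nu_i\le n_i .$$
*Put $v_n=b(spr+\lambda)/n$ and $\varepsilon_n=v_n(b+\log s)/n+v_n^4/n^3$. If $\varepsilon_n\to0$, then $\log\mathrm{BF}-\log\mathrm{CBF}=O_P(\varepsilon_n)$.*

*In particular, if $s$ is bounded and $pr\,b^2=o(n^2)$, then*
$$\log\mathrm{BF}-\log\mathrm{CBF}=O_P\bigl((pr+\lambda)\,b^2/n^2\bigr)=o_P(1).$$

*Proof.* See Appendix D. ∎

No bound is assumed on the condition numbers of the designs, of $W_g$ or of the $\Sigma_i$.

### 3.4 Error Bounds for Scale-Invariant Priors

For diagonal sign matrices $D_i$ of order $r$, let $z_D$ have blocks $R_i^{-1/2}D_iR_i^{1/2}z_i$. Put
$$\bar\chi^2=\max_D\langle z_D,(I+K(I))^{-1}z_D\rangle,\qquad \bar\kappa=\bar\chi^2+sp(r-1).$$

**PROPOSITION 3.** *For each $\tau\ge1$ there are $c,C>0$ with the following property. Suppose that the correlation matrices of the $R_i$ have condition numbers at most $\tau$. For any scale-invariant prior, let*
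$$\varepsilon=\frac{sr^3(r+\log s)+\bar\kappa\,(r+\log s)^2}{N^2}.$$
*If $\bar\kappa\le cN$ and $\varepsilon\le c$, then $I-\mathcal H\succ0$ and $|\log\mathrm{BF}-\log\mathrm{CBF}|\le C\varepsilon$.*

*Proof.* See Appendix E. ∎

In fixed dimensions, suppose that each $G_i'G_i/n_i$ has a positive definite limit, that $U_g$ is nonsingular on the selected coefficients, and that the true $\beta_g$ vanishes elsewhere. Then $\bar\chi^2=O_P(1)$, and the error is again $O_P(n^{-2})$. For a univariate meta-analysis, $r=1$, the bound depends on $p$ only through $\bar\chi^2$.

### 3.5 Sharpness and Comparison with the Plug-in Approximation

**PROPOSITION 4.** *Suppose that every $G_i$ has rank $p$ and that every $N_i=N\ge a+b+1$. For the fixed prior $W_g=tI$ and any data,*
$$\lim_{t\to\infty}(\log\mathrm{BF}-\log\mathrm{CBF})\ge c\,spr\,b^2/N^2,$$
*where $c>0$ is absolute.*

*Proof.* See Appendix F. ∎

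The leading term of Proposition 1 is thus sharp up to $\log s$. For bounded $s$, the condition $pr\,b^2=o(n^2)$ in Proposition 2 is necessary for CBF to be accurate under all priors covered there.

We now show that (1) fails under fixed alternatives. Take $s=p=r=1$, $\nu=0$, $W_g=1$ and $G'G=n$. Take data with residual sum of squares $n$ and $\hat\beta_g^2=u>0$. By (A.1),
$$\mathrm{BF}=(1+u)^{N/2}\,\mathbb E\bigl(1+(z-\theta)^2/N\bigr)^{-N/2},$$
where $z^2=Nu$ and $\theta\sim\mathrm N(0,N)$. The expectation is at most $1$. The event $|z-\theta|\le1$ shows that it is at least $c_uN^{-1/2}$.

Wen's approximation with tuning parameter $\alpha$ inserts the variance $1+(1-\alpha)u$. Hence
$$\log\frac{\mathrm{BF}}{\mathrm{ABF}}=\frac n2\Bigl[\log(1+u)-\frac{u}{1+(1-\alpha)u}\Bigr]+O(\log n).$$
For every $\alpha\in[0,1]$, the bracket is nonzero outside a discrete set of $u$. On the same data $\chi^2\le u$, so CBF has error $O(n^{-2})$.

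As $u\to0$, the bracket is asymptotic to $u^2/2$, $u^3/12$ and $-u^2/2$ for $\alpha=0$, $\frac12$ and $1$. This agrees with Wen's numerical finding that these choices are respectively conservative, most accurate and anti-conservative.

## 4 Discussion

A method based on one mode needs some restriction on prior–data conflict. Take $s=2$, $p=r=1$, $N_1=N_2=N$ and $z=(2\sqrt N,-2\sqrt N)$, with all four entries of $K$ equal to $N$. On the diagonal $\Omega_1=\Omega_2$ we have $\ell\le-\frac N2\log25$, whereas $\ell(1,1/17)\ge-\frac N2\log17-O(\log N)$. By symmetry, $\ell$ has at least two maximizers for large $N$. Drton and Richardson (2004) describe related multimodality in seemingly unrelated regressions.

We have not computed the constants in our bounds. We do not know whether the term $v_n^4/n^3$, which matters only for growing $s$, can be removed. For scale-invariant priors with $r>1$, our result requires $spr$ to be at most a small multiple of $N$. Finally, Proposition 4 concerns CBF itself, and formulas using higher derivatives may reach further.

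## Appendix A: Bayes Factor Derivation

Integrate out $B_{c,i}$ and multiply by the prior of $\Sigma_i^{-1}$. Up to a constant common to both models, the result is
$$\det(\Sigma_i^{-1})^{(N_i-r-1)/2}\exp\bigl\{-\tfrac12\operatorname{tr}\Sigma_i^{-1}(R_i+\Delta_i\Delta_i')\bigr\},\qquad \Delta_i=(Y_i-G_iB_{g,i})'O_i .$$
In the variable $\Omega_i=R_i^{1/2}\Sigma_i^{-1}R_i^{1/2}/N_i$, this is proportional to the Wishart density times $\exp\{-\frac12\langle z_i-\theta_i,\Omega_i(z_i-\theta_i)\rangle\}$. Averaging the product of these last factors over $\theta$ gives $e^{F(\Omega)}$.

For any matrix $Z$ with $b_i$ rows,
$$\mathbb E\,e^{-\langle Z,\Omega_iZ\rangle/2}=\det(I+ZZ'/N_i)^{-N_i/2}.\tag{A.1}$$
The null model therefore contributes $B_0^{-1}$. Under a fixed prior we may integrate over $\Omega$ first. The right side of (A.1) is unchanged when $Z$ is transposed, which justifies the transpositions. This proves Lemma 1.

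Let $\Phi(X)$ be $F(\check\Omega^{1/2}(I+X)\check\Omega^{1/2})$ minus its first-order Taylor polynomial at zero. By stationarity,
$$\ell(\check\Omega^{1/2}(I+X)\check\Omega^{1/2})=\ell(\check\Omega)+\Phi(X)-\tfrac12\sum_iN_i\mathcal D(X_i).$$
The Wishart density is proportional to $e^{-N_i\mathcal D(\Omega_i-I)/2}$ with respect to the congruence-invariant measure $\det(\Omega_i)^{-(b_i+1)/2}d\Omega_i$. Hence
$$\mathrm{BF}=B_0\,e^{\ell(\check\Omega)}\,\mathbb E\,e^{\Phi(\Omega-I)}.\tag{A.2}$$

## Appendix B: A Laplace Lemma for Wishart Expectations

In this appendix $a\ge b\ge\max_ib_i$ are arbitrary, and $m=b+\log s$. Let $\Xi$ be a standard Gaussian vector of $(\mathcal S,\langle\cdot,\cdot\rangle_N)$. Then
$$\mathbb E\,\Xi_i^2=(b_i+1)I/N_i,\qquad \mathbb E\|\Xi\|^2\lesssim m/N .$$

We use Gaussian concentration for Lipschitz functions (Vershynin, 2018). We also use that the moments of a seminorm of a centered Gaussian vector are equivalent, and increase with the covariance. Finally, the Maurey–Pisier inequality (Pisier, 1986) states that a Lipschitz function $f$ of a standard Gaussian vector satisfies
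$$\mathbb E\,e^{f-\mathbb Ef}\le\mathbb E\,e^{\pi^2|\nabla f|^2/8}.\tag{B.1}$$

Let $\psi:\mathbb R\to(-1,\infty)$ be the increasing analytic solution of $\psi(x)-\log(1+\psi(x))=x^2/2$. This is the substitution of Temme (1979). We have $\psi(x)=x+x^2/3+\cdots$ and $\mathcal D(\psi(S))=|S|^2/2$ for $S\in\mathcal S$. Let $k(S)$ count the eigenvalues of $S$ of modulus at least $1$.

**LEMMA 2.** *Fix $\delta\in(0,1)$ and $L\ge1$, and let $a\le(1-\delta)N$. Let $\eta\le\mu$ be seminorms on complex block-diagonal matrices such that $\mu(BA)\le\|B\|\mu(A)$ and $\mu(A)^2\le\kappa|A|^2$, for a number $\kappa\ge0$. Put $[\![A]\!]^2=a|A|^2+\mu(A)^2$. Let $\Phi$ be a continuous real function on $\{X\in\mathcal S:X\succ-I\}$ with the following properties.*

*(i) For all $S\in\mathcal S$, $\ \Phi(\psi(S))\le a|S|^2/4+L\mu(S)^2+L\kappa\,k(S)$.*

*(ii) On the complex symmetric ball $\|X\|<1/L$, $\Phi$ is holomorphic and $|\Phi(X)|\le L[\![X]\!]^2$. On that ball there is a holomorphic family of linear forms $\omega(X)$ with*
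$$|\omega(X)[A]|\le L[\![X]\!][\![A]\!],\qquad |d\Phi(X)[A]-\omega(X)[A]|\le L\bigl(\eta(X)+\|X\|\mu(X)\bigr)^2|A|.$$

*Let $\mathcal H$ be the Hessian of $\Phi$ at zero, and put*
$$v=sab^2/N+\mathbb E\mu(\Xi)^2,\qquad \varepsilon=\bigl(vm+\mathbb E\eta(\Xi)^4\bigr)/N .$$
*There are $c,C>0$, depending only on $\delta$ and $L$, such that $\kappa\le cN$ and $\varepsilon\le c$ imply $I-\mathcal H\succ0$ and*
$$\bigl|\log\mathbb E\,e^{\Phi(\Omega-I)}+\tfrac12\log\det(I-\mathcal H)\bigr|\le C\varepsilon .$$

*Proof.* We choose a small radius $\rho$ in Step 4, and choose $c$ afterwards. Put $\sigma^2=m/N$. Since $sb^4/N^2\le\varepsilon\le c$ and $v\le cN$, we may assume that $N$ is large and that $\sigma$ and $\sqrt{v/N}$ are small multiples of $\rho$. Note also that $\varepsilon\ge N^{-2}$ and $[\![A]\!]\lesssim\sqrt N|A|\lesssim|A|_N$.

**Step 1: Gaussian coordinates.** Substitute $\Omega=I+\psi(S)$. The density of $S$ is proportional to
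$$\exp\Bigl\{-\tfrac12|S|_N^2+\sum_i\sum_{j\le l}h(x_{ij},x_{il})\Bigr\},$$
where the $x_{ij}$ are the eigenvalues of $S_i$ and
$$h(x,y)=\log\frac{\psi(x)-\psi(y)}{x-y}-\tfrac12\log(1+\psi(x))-\tfrac12\log(1+\psi(y)).$$
Near zero, $h=-(x+y)/6+O(x^2+y^2)$. The double sum therefore equals $\langle g,S\rangle_N+J(S)$, where $g=-\frac13\mathbb E\,\Xi^2$ and $J$ vanishes to second order at zero.

On $\mathbb R$ we have $\psi'(x)=x(1+\psi)/\psi\lesssim1+|x|$ and $-\log(1+\psi(x))\le1+x^2/2$. With the local expansion, these give
$$J(S)\le Cb|S|^2\qquad(S\in\mathcal S).\tag{B.2}$$

Near zero, $J$ is a series in $\operatorname{tr}S_i^j\operatorname{tr}S_i^l$ and $\operatorname{tr}S_i^{j+l}$ with $j+l\ge2$. Its coefficients grow at most geometrically. Termwise differentiation gives $|dJ(S)[A]|\lesssim b|S||A|$ on a complex operator-norm ball of absolute radius.

Put $\Psi=\Phi\circ\psi+J$ and $Z(\Phi)=\mathbb E\,e^{\Psi(\Xi+g)}$. Then
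$$\mathbb E\,e^{\Phi(\Omega-I)}=Z(\Phi)/Z(0).$$
The shift satisfies $\|g\|\lesssim\sigma^2$ and $[\![g]\!]\le\mathbb E\|\Xi\|[\![\Xi]\!]\lesssim\sigma\sqrt v$.

**Step 2: The quadratic part.** The Hessian of $\Psi$ at zero is $\mathcal H+\mathcal B$, where $\mathcal B$ is that of $J$. We have $\|\mathcal B\|\lesssim b/N$, so its trace norm is $\|\mathcal B\|_1\lesssim sb^3/N\le v$.

Condition (i) near zero gives $\mathcal H\preceq N^{-1}(a+4L\kappa)I$. Condition (ii) gives $|\langle A,\mathcal HA'\rangle_N|\lesssim[\![A]\!][\![A']\!]$. Hence $\|\mathcal H\|\lesssim1$. Taking an orthogonal operator $\mathcal O$ with $\mathcal H\mathcal O=(\mathcal H^2)^{1/2}$, we also get
$$\|\mathcal H\|_1=\mathbb E\langle\Xi,\mathcal H\mathcal O\,\Xi\rangle_N\lesssim\mathbb E[\![\Xi]\!]^2\lesssim v.\tag{B.3}$$
Let $\mathbb P_*$ be the centered Gaussian law with covariance $(I-\mathcal H-\mathcal B)^{-1}$. This covariance is bounded above and below by constant multiples of $I$.

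**Step 3: The local remainder.** Define
$$\mathcal A=\{S:\|S\|\le\rho,\ [\![S]\!]\le\rho\sqrt N\},\qquad \mathcal R(S)=\Psi(S+g)-\tfrac12\langle S,(\mathcal H+\mathcal B)S\rangle_N,$$
$$u=[\![S]\!]+\sqrt v,\qquad t=\|S\|+\sigma,\qquad U(S)=u^2t^2+\eta(S)^4/N .$$
We claim that there is an odd polynomial $\mathcal R_o$ such that, on $\mathcal A$,
$$|\mathcal R-\mathcal R_o|\lesssim U,\qquad|\nabla\mathcal R|_N^2\lesssim U,\tag{B.4}$$
with constants independent of small $\rho$.

On a small complex ball, the power series of $\psi$ gives
$$[\![\psi(S)]\!]\lesssim[\![S]\!],\qquad \mu(\psi(S)-S)\lesssim\|S\|\mu(S),\qquad |d\psi(S)[A]|\lesssim|A|.$$
Hence $|\Psi(S)|\lesssim[\![S]\!]^2$ there.

For $S\in\mathcal A$, consider $\zeta\mapsto\Psi(\zeta S+\zeta^2g)$ on the disc $|\zeta|\le c_0/t$, where $c_0$ is a small constant. The radius exceeds $2$ when $\rho$ is small. The function is holomorphic and bounded by $C|\zeta|^2u^2$. Its $\zeta^2$ coefficient is the quadratic form subtracted in $\mathcal R$. Its $\zeta^3$ coefficient is odd in $S$, and we take it as $\mathcal R_o$. Cauchy's estimates bound the remaining terms at $\zeta=1$ by $Cu^2t^2$. This proves the first bound in (B.4).

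Next write $d\Psi=\tilde\omega+e$, where $\tilde\omega(S)[A]=\omega(\psi(S))[d\psi(S)[A]]+dJ(S)[A]$. By (ii),
$$|\tilde\omega(S)[A]|\lesssim[\![S]\!]|A|_N,\qquad |e(S)[A]|\lesssim\bigl(\eta(S)+\|S\|\mu(S)\bigr)^2|A|_N/\sqrt N .$$
Since $e$ vanishes to second order, the linear part of $\tilde\omega$ is given by $\mathcal H+\mathcal B$. Cauchy's estimates for $\tilde\omega(\zeta S+\zeta^2g)[A]$ on the same disc give
$$|\tilde\omega(S+g)[A]-\langle A,(\mathcal H+\mathcal B)S\rangle_N|\lesssim ut\,|A|_N .$$
Also $\eta(g)\lesssim ut$, so $|e(S+g)[A]|\lesssim(\eta(S)^2+u^2t^2)|A|_N/\sqrt N$. As $ut\lesssim\sqrt N$ on $\mathcal A$, the second bound in (B.4) follows.

**Step 4: Integration over $\mathcal A$.** The functions $[\![S]\!]$, $\sqrt N\|S\|$ and $\eta(S)$ are $O(1)$-Lipschitz for $|\cdot|_N$. Let $\xi$ be the sum of the positive parts of their deviations from their $\mathbb P_*$-means. By concentration,
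$$\mathbb E_*e^{c_1\xi^2}\lesssim1,\qquad\mathbb P_*(\mathcal A^c)\le2e^{-c_1\rho^2N},\tag{B.5}$$
with $c_1$ independent of $\rho$.

On $\mathcal A$ we have $u\le2\rho\sqrt N$, $\eta\le\rho\sqrt N$ and $t\le2\rho$. It follows that
$$U\lesssim\rho^4N,\qquad U\lesssim\varepsilon+\rho^2\xi^2\qquad\text{on }\mathcal A .$$
For the second bound, if $u\lesssim\sqrt v$ and $t\lesssim\sigma$, then $u^2t^2\lesssim\varepsilon$. Otherwise $u\lesssim\xi$ or $t\lesssim\xi/\sqrt N$, and then $u^2t^2\lesssim\rho^2\xi^2$. Likewise, either $\eta\le2\mathbb E_*\eta$ or $\eta\le2\xi$.

The set $\mathcal A$ is closed, convex and symmetric, so the metric projection onto it is odd and $1$-Lipschitz. Let $\tilde U$ and $\tilde{\mathcal R}$ be the compositions of $U$ and $\mathcal R$ with this projection.

For any prescribed $C_1$, the last two displays give $\mathbb E_*e^{2C_1\tilde U}\lesssim1$ once $\rho$ is small. We take $C_1$ large in terms of the constants in (B.4) and Step 2, and now fix $\rho$. Equivalence of moments and (B.5) give $\mathbb E_*\tilde U^2\lesssim\varepsilon^2$. By Cauchy–Schwarz,
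$$\mathbb E_*e^{C_1\tilde U}\le1+C_1\mathbb E_*\tilde Ue^{C_1\tilde U}\le1+C\varepsilon .$$

Oddness and (B.4) give $|\mathbb E_*\tilde{\mathcal R}|\lesssim\varepsilon$, and $|\nabla\tilde{\mathcal R}|_N^2\lesssim\tilde U$ almost everywhere. Jensen's inequality and (B.1) then yield
$$\mathbb E_*e^{\tilde{\mathcal R}}=1+O(\varepsilon),\qquad\mathbb E_*e^{2\tilde{\mathcal R}}\lesssim1 .$$
We remove $\mathcal A^c$ by Cauchy–Schwarz and (B.5), and obtain
$$\mathbb E\bigl[e^{\Psi(\Xi+g)};\Xi\in\mathcal A\bigr]=\det(I-\mathcal H-\mathcal B)^{-1/2}(1+O(\varepsilon)).\tag{B.6}$$

**Step 5: The complement.** Let $f(S)$ be the Frobenius distance from $S$ to $\{\|\cdot\|\le1/2\}$. Each block of $g$ is scalar and $\|g\|\le1/4$, so $k(S+g)\le16f(S)^2$. Use (i), (B.2), $[\![g]\!]\lesssim1$ and $|S+g|^2\le(1+\delta/4)|S|^2+C|g|^2$ to get
$$\Psi(S+g)\le a'|S|^2/4+C\mu(S)^2+C\kappa f(S)^2+C,$$
where $a'\le(1-\delta/2)N$ and $a'\lesssim a$.

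Absorb the first term into the Gaussian density. This produces the factor
$$\prod_i(1-a'/N_i)^{-b_i(b_i+1)/4}\le e^{Cv}$$
and a Gaussian law with covariance at most $2I/\delta$. Under that law:

- $\mathcal A^c$ obeys a bound of the form (B.5);
- $\mu$ has mean $O(\sqrt v)$, and $f$ has median zero;
- $\mu$ and $\sqrt\kappa f$ are $O(\sqrt{\kappa/N})$-Lipschitz.

Since $\kappa\le cN$, concentration bounds the mean of $e^{2C\mu^2+2C\kappa f^2}$ by $C'e^{C'v}$. By Cauchy–Schwarz, $\mathcal A^c$ contributes at most $Ce^{Cv-c_2N}$ to $Z(\Phi)$.

By Step 2, the determinant factor in (B.6) is at least $e^{-Cv}$. Since $v\le cN$, the relative contribution of $\mathcal A^c$ is $O(e^{-c_2N/2})=O(\varepsilon)$. Thus $Z(\Phi)$ also equals the right side of (B.6).

**Step 6: Calibration.** The function $\Phi=0$ satisfies the hypotheses, so $Z(0)=\det(I-\mathcal B)^{-1/2}(1+O(\varepsilon))$. Finally,
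$$\log\frac{\det(I-\mathcal H-\mathcal B)}{\det(I-\mathcal H)\det(I-\mathcal B)}=-\int_0^1\operatorname{tr}\mathcal B\bigl[(I-\mathcal H-x\mathcal B)^{-1}-(I-x\mathcal B)^{-1}\bigr]dx .$$
By the resolvent identity and (B.3), this is $O(\|\mathcal B\|\,\|\mathcal H\|_1)=O(bv/N)=O(\varepsilon)$. ∎

## Appendix C: Proof of Proposition 1

### C.1 Expansion at an Arbitrary Point

Fix $\Lambda\succ0$. Tilt the prior law of $Z=\Lambda^{1/2}(z-\theta)$ by $e^{-|Z|^2/2}$. The tilted law is $\mathrm N(M,\bar P)$. Computing $\mathbb E\,e^{-\langle Z,XZ\rangle/2}$ under it gives
$$\ell(\Lambda^{1/2}(I+X)\Lambda^{1/2})-\ell(\Lambda)=\tfrac12\sum_i\operatorname{tr}\bigl[(N_i(I-\Lambda_i)-T_i)X_i\bigr]+\Phi(X)-\tfrac12\sum_iN_i\mathcal D(X_i),\tag{C.1}$$
where $\bar P_X=(I+\bar PX)^{-1}\bar P$ and
$$\Phi(X)=\tfrac12\bigl[\operatorname{Tr}\bar PX-\log\operatorname{Det}(I+\bar PX)\bigr]+\tfrac12\langle XM,\bar P_XXM\rangle .\tag{C.2}$$
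This proves (2).

Let $\|Z\|_4^4$ be the sum of the fourth powers of the singular values of all blocks of $Z$. Define
$$\mu(A)=|AM|,\qquad\eta(A)=\|\bar PAM\|_4\le\mu(A).$$
Rank-one choices of $\Delta$ show that $\|M_i\|^2\le\kappa(\Lambda)$. Hence $\mu(A)^2\le\kappa(\Lambda)|A|^2$. We now verify (i) and (ii) with $\kappa(\Lambda)$ and an absolute constant $L$.

### C.2 The Local Condition

Extend the inner product bilinearly. For complex symmetric $X$ with $\|X\|\le1/2$, we have $\|\bar P_X\|\le2$ and $\bar P-\bar P_X=\bar PX\bar P_X$. Differentiating (C.2) gives
$$d\Phi(X)[A]=\tfrac12\operatorname{Tr}(\bar PX\bar P_XA)+\langle AM,\bar P_XXM\rangle-\tfrac12\langle\bar P_XXM,A\bar P_XXM\rangle .$$
Take the first two terms as $\omega$. They are bounded by $a|X||A|+2\mu(X)\mu(A)$. The last term is at most $|A|\,\|\bar P_XXM\|_4^2$ in modulus, and
$$\|\bar P_XXM\|_4\le\eta(X)+2\|X\|\mu(X).$$
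The two terms of (C.2) are $O(a|X|^2)$ and $O(\mu(X)^2)$. This proves (ii).

### C.3 The Global Condition

Let $X=\psi(S)$ with $S$ real. The function $\varphi(x)=x-\log(1+x)$ is convex and nonnegative, with $\varphi(0)=0$. Jensen's inequality along an eigenbasis of $\bar P^{1/2}X\bar P^{1/2}$ gives
$$\operatorname{Tr}\varphi(\bar P^{1/2}X\bar P^{1/2})\le\operatorname{Tr}\bar P\varphi(X)\le a\,\mathcal D(X).$$
The first term of (C.2) is therefore at most $a|S|^2/4$.

For the second term we may assume, by continuity, that $K_\Lambda=\Lambda^{1/2}K\Lambda^{1/2}$ is invertible. Then $\bar P_X^{-1}=K_\Lambda^{-1}+I+X$. Let $\Pi$ be the spectral projection of $S$ onto $(-\infty,-1]$, and put $\tilde X=X+\Pi$. Then
$$\tfrac12\langle XM,\bar P_XXM\rangle\le\langle\tilde XM,(I+X)^{-1}\tilde XM\rangle+\langle\Pi M,\bar P_X\Pi M\rangle .$$
For $x>-1$ we have $\psi(x)^2/(1+\psi(x))\lesssim x^2$, and for $x\le-1$ we have $1+\psi(x)\le x^2$. So the first term on the right is $O(\mu(S)^2)$.

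Since $1+\psi(-1)>1/4$, every array $\Delta$ satisfies
$$\langle\Delta,\bar P_X^{-1}\Delta\rangle\ge\tfrac14\bigl[\langle\Delta,K_\Lambda^{-1}\Delta\rangle+|\Delta-\Pi\Delta|^2\bigr]\ge\tfrac14\langle\Pi\Delta,P\Pi\Delta\rangle .$$
The last step uses $\min_\Delta\{\langle\Delta,K_\Lambda^{-1}\Delta\rangle+|\Delta-y|^2\}=\langle y,Py\rangle$. As $\operatorname{rank}(\Pi\Delta)\le k(S)$,
$$\langle\Pi M,\bar P_X\Pi M\rangle=\sup_\Delta\bigl\{2\langle\Pi\Delta,M\rangle-\langle\Delta,\bar P_X^{-1}\Delta\rangle\bigr\}\le\sup_{x\ge0}\bigl\{2x\sqrt{\kappa(\Lambda)k(S)}-x^2/4\bigr\}.$$
The last supremum equals $4\kappa(\Lambda)k(S)$. This proves (i).

### C.4 Conclusion

Take $\Lambda=\check\Omega$. Since $T\succeq0$, (2) gives $\check\Omega\preceq I$. By Cauchy–Schwarz,
$$\max(\kappa,|M|^2)\le\langle M,P^{-1}M\rangle=\langle z,(\check\Omega^{-1}+K)^{-1}z\rangle\le\chi^2 .$$
Thus $\mathbb E\mu(\Xi)^2\le2b\chi^2/N$ and $\mathbb E\eta(\Xi)^4\lesssim b^2\chi^4/N^2$. Since $ab=pr$, Lemma 2 and (A.2) complete the proof. ∎

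## Appendix D: Proof of Proposition 2

The point $\check\Omega$ depends on $z$. We first make our estimates at a nearby point that does not, and then transfer them. Note that $N\asymp n$, $v_n=o(n)$ and eventually $s\le n^2$. Put $m=b+\log s$.

**Step 1: Conditioning.** The standard bound on the least eigenvalue of a Wishart matrix shows that $R_i\succeq n_i\Sigma_i/2$ for all $i$, with probability tending to one. Condition on such $R_i$. They are independent of the $Y_i'O_i$, and $N_i\le3n_i$. So $K$ is now fixed, and $z$ is Gaussian with
$$\operatorname{Cov}z\preceq6I,\qquad\langle\mathbb Ez,(I+K)^{-1}\mathbb Ez\rangle\le6\lambda .$$
The second bound follows by writing its left side as the minimum of $|\mathbb Ez-\theta|^2+\langle\theta,K^+\theta\rangle$ over $\theta\in\operatorname{range}K$. In particular, $\mathbb E\chi^2\le6(spr+\lambda)$.

For any fixed $\Lambda\preceq I$, we can therefore write $M=P^{1/2}y$, where $y$ is Gaussian, $\operatorname{Cov}y\preceq6I$ and $|\mathbb Ey|^2\le6\lambda$.

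**Step 2: Centering.** On the set $\{I/2\preceq\Lambda\preceq I\}$ we have $0\preceq\mathbb ET_i(\Lambda)\preceq(7a+6\lambda)I$. For small $c$, the continuous map
$$\Lambda_i\mapsto\bigl(I+\Lambda_i^{-1/2}\,\mathbb ET_i(\Lambda)\,\Lambda_i^{-1/2}/N_i\bigr)^{-1}$$
preserves this set. By Brouwer's theorem it has a fixed point $\Lambda_0$, which satisfies $N_i(I-\Lambda_{0,i})=\mathbb ET_i(\Lambda_0)$. Below, unmarked $P$, $\bar P$ and $M$ refer to $\Lambda_0$.

At $\Lambda_0$, the linear term of (C.1) is $\operatorname{tr}(\gamma X)$, where $\gamma_i=-\frac12(M_iM_i'-\mathbb EM_iM_i')$. We have $\operatorname{Var}\langle M,AM\rangle\lesssim a|A|^2+|A\,\mathbb EM|^2$. Summing over a Frobenius-orthonormal basis of $\mathcal S$ gives
$$\mathbb E|\gamma|^2\lesssim sab^2+b\lambda=nv_n.\tag{D.1}$$

**Step 3: The conflict at $\Lambda_0$.** We show that, with probability tending to one,
$$\kappa(\Lambda_0)\le C(a+\lambda+\log n),\tag{D.2}$$
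where $C$ is absolute. We use two published facts.

- A class of sets defined by one polynomial inequality of bounded degree in $d$ real parameters has VC dimension $O(d)$ (Goldberg and Jerrum, 1995).
- A class of VC dimension $d\ge1$ has $L^1$ packing numbers at most $(C/x)^{Cd}$ at scale $x\le1$, under any probability measure (Haussler, 1995).

Fix block ranks with sum $k$. There are at most $s^k$ choices. Arrays with these ranks factor as $\Delta_i=A_iB_i'$, with at most $2ka$ parameters in all. The half-spaces $\{w:\langle P^{1/2}\Delta,w\rangle>0\}$ therefore have VC dimension $O(ka)$.

The standard Gaussian measure of the symmetric difference of two such half-spaces is the angle between their normals divided by $\pi$. So the unit vectors $P^{1/2}\Delta/|P^{1/2}\Delta|$ have covering numbers at most $(C/x)^{Cka}$, whatever the condition number of $P$.

By Dudley's entropy bound (Vershynin, 2018) and concentration, their inner products with $y-\mathbb Ey$ are at most $C\sqrt{k(a+\log sn)}$, except with probability $(sn)^{-k}$. A union bound over the ranks and $k$, together with $|\mathbb Ey|^2\le6\lambda$, proves (D.2).

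**Step 4: Transfer to $\check\Omega$.** Write $\check\Omega=\Lambda_0^{1/2}(I+X)\Lambda_0^{1/2}$. Section C.3 and $k(S)\le|S|^2$ give $\Phi\le(a/2+C\kappa(\Lambda_0))\mathcal D$ at $\Lambda_0$. For small $c$, (C.1) and (D.2) then imply
$$0\le|\gamma||X|-N\mathcal D(X)/4 .$$
By convexity, $\mathcal D(X)\gtrsim\min(|X|,|X|^2)$. With (D.1), this yields
$$|X|^2=O_P(v_n/n)=o_P(1).\tag{D.3}$$

Let $Q_\Lambda=(\Lambda^{-1}+K)^{-1}$. Replacing $\Delta$ by $\Lambda^{1/2}\Delta$ shows that
$$\kappa(\Lambda)=\sup_\Delta\frac{\langle\Delta,Q_\Lambda z\rangle^2}{\operatorname{rank}(\Delta)\langle\Delta,Q_\Lambda\Delta\rangle}.$$
When $|X|\le1/2$, we have $Q_{\Lambda_0}\preceq2Q_{\check\Omega}\preceq2I$ and
$$Q_{\check\Omega}-Q_{\Lambda_0}=Q_{\check\Omega}(\Lambda_0^{-1}-\check\Omega^{-1})Q_{\Lambda_0}.\tag{D.4}$$
The blocks of $Q_{\Lambda_0}z=\Lambda_0^{1/2}M$ have operator norms at most $\sqrt{\kappa(\Lambda_0)}$. Hence
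$$|\langle\Delta,(Q_{\check\Omega}-Q_{\Lambda_0})z\rangle|\lesssim\langle\Delta,Q_{\check\Omega}\Delta\rangle^{1/2}\,|X|\sqrt{\kappa(\Lambda_0)} .$$
It follows that $\kappa\lesssim\kappa(\Lambda_0)$. For small $c$, the condition on $\kappa$ in Lemma 2, with $\delta=1/2$, holds with probability tending to one.

**Step 5: The fourth moment.** A centered Gaussian array $Z$ with covariance at most $x^2I$ satisfies
$$\mathbb E\|Z\|_4^4\le\sum_i\mathbb E\|Z_i\|^2|Z_i|^2\lesssim a\,x^2\,\mathbb E|Z|^2 .$$
Apply this, given $\Xi$, to $Z=\bar P\,\Xi\,(M-\mathbb EM)$. Bound the contribution of $\mathbb EM$ by its Frobenius norm. Averaging over $z$ and $\Xi$ gives
$$\mathbb E\|\bar P\,\Xi M\|_4^4\lesssim a^2\,\mathbb E\|\Xi\|^2|\Xi|^2+(b\lambda/n)^2\lesssim v_nm .$$

At a general point, $P=\Lambda^{-1/2}Q_\Lambda\Lambda^{-1/2}$ and $M=\Lambda^{-1/2}Q_\Lambda z$. By (D.4), moving from $\Lambda_0$ to $\check\Omega$ changes $\bar P$ by $O(|X|)$ in operator norm, and $M$ by $O(|X||M|)$ in Frobenius norm. Using (D.3) and $|M|^2\le\chi^2$, we find that at $\check\Omega$
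$$\mathbb E_\Xi\,\eta(\Xi)^4=O_P(v_nm)+O\bigl(|X|^4b^2\chi^4/n^2\bigr)=O_P(v_nm+v_n^4/n^2).$$
The quantity $v$ of Lemma 2 is $O_P(v_n)$. That lemma and (A.2) prove the first assertion.

For bounded $s$ we have $v_n\lesssim b^2$, so $v_n^4/n^3\lesssim(v_nb/n)^3$. Also $b^4\le pr\,b^2=o(n^2)$, so $\lambda b^2/n^2\to0$. The second assertion follows. ∎

## Appendix E: Proof of Proposition 3

Constants here depend only on $\tau$. Put $\hat\Sigma_i=R_i/N_i$, $\Sigma=\hat\Sigma^{1/2}\Omega^{-1}\hat\Sigma^{1/2}$ and $K_0=K(I)$. Let $D$ be diagonal with entries $(\Sigma_{jj}/\hat\Sigma_{jj})^{1/2}$, and set
$$V=\hat\Sigma^{-1/2}D\,\hat\Sigma^{1/2},\qquad\Theta=(V'\Omega V)^{-1}.$$
Then $K(\Omega)=VK_0V'$, and
$$F(\Omega)=-\tfrac12\log\operatorname{Det}(I+K_0\Theta^{-1})-\tfrac12\langle V^{-1}z,(\Theta+K_0)^{-1}V^{-1}z\rangle .\tag{E.1}$$
When $r=1$, we have $\Theta=I$ and the first term is constant.

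Each ratio $\Sigma_{jj}/\hat\Sigma_{jj}$ equals $y'\Omega^{-1}y$ for a real unit vector $y$. Diagonal matrices commute, so $\|V-I\|\le\sqrt\tau\,\|D-I\|$. Hence, on a complex ball $\|\Omega-I\|\le\rho_0(\tau)$, the matrices $D^{\pm1}$ and $\Theta^{\pm1}$ are holomorphic and within $1/2$ of $I$.

On this ball, the first term of (E.1) differs from its value at $I$ by $O(sp(r-1))$. The second term is at most $|(I+K_0)^{-1/2}V^{-1}z|^2$ in modulus. This is $O(\bar\chi^2)$, because the real and imaginary parts of $D^{-1}/2$ are convex combinations of sign matrices. Thus
$$|F(\Omega)-F(I)|\lesssim\bar\kappa\qquad(\|\Omega-I\|\le\rho_0).\tag{E.2}$$

For every real $\Omega\succ0$, we have $\operatorname{tr}\Theta_i=\operatorname{tr}\{\operatorname{Corr}(\hat\Sigma_i)^{-1}\operatorname{Corr}(\Sigma_i)\}\le\tau r$. Therefore
$$\operatorname{Det}(I+K_0\Theta^{-1})\ge\frac{\operatorname{Det}(I+\Theta+K_0)}{\operatorname{Det}(I+\Theta)}\ge e^{-\tau spr}\operatorname{Det}(I+K_0).$$
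Using this for $r\ge2$, and $\Theta=I$ for $r=1$, we obtain
$$F(\Omega)\le F(I)+C\bar\kappa\qquad(\Omega\succ0).\tag{E.3}$$

Since $\ell(\check\Omega)\ge\ell(I)$, (E.3) gives $N\mathcal D(\check\Omega-I)\lesssim\bar\kappa$. So $\|\check\Omega-I\|\le\rho_0/4$ for small $c$. By (E.2) and Cauchy's estimates, the function $\Phi$ of (A.2) satisfies
$$|\Phi(X)|\lesssim\bar\kappa\|X\|^2,\qquad|d\Phi(X)[A]|\lesssim\bar\kappa\|X\|\|A\|$$
on a complex ball of constant radius.

The linear term removed in defining $\Phi$ is $O(\bar\kappa\|X\|)$. So (E.2) and (E.3) give $\Phi(X)\le C\bar\kappa(1+\|X\|)$ for all real $X\succ-I$. Since $\|\psi(S)\|\lesssim\|S\|+\|S\|^2$, the local and global bounds together give $\Phi(\psi(S))\le C\bar\kappa\|S\|^2$.

Now apply Lemma 2 with $a=b=r$, $\delta=1/2$, $\kappa=\bar\kappa$, $\mu(A)=\sqrt{\bar\kappa}\,\|A\|$, $\eta=0$ and $\omega=d\Phi$. The condition $r\le N/2$ follows from $\varepsilon\le c$, and $v\lesssim\{sr^3+\bar\kappa(r+\log s)\}/N$. ∎

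## Appendix F: Proof of Proposition 4

As $t\to\infty$ we have $\chi^2\to0$, so $M\to0$ and $\kappa\to0$. By (2), $\check\Omega\succeq(1-a/N-o(1))I$. Hence $\bar P\to I$, $\Phi\to a\mathcal D/2$ and $\mathcal H\to(a/N)I$. Section C.3 gives $\Phi\le(a/2+o(1))\mathcal D$, so dominated convergence applies in (A.2).

For one block and $x>b-1$,
$$\int e^{-x\mathcal D(\Omega-I)/2}\det(\Omega)^{-(b+1)/2}d\Omega=(2e/x)^{xb/2}\,\Gamma_b(x/2),$$
where $\Gamma_b$ is the multivariate gamma function. Let $f(x)$ be the logarithm of this integral plus $\frac14b(b+1)\log x$. The limit in Proposition 4 equals $s\{f(N-a)-f(N)\}$.

For $y\ge1$, Stirling's series gives $(\log\Gamma)'(y)\le\log y-1/(2y)-1/(14y^2)$. Use this together with $\log(1-w)\le-w-w^2/2$. For $x\ge b+1$,
$$f'(x)=\frac12\sum_{j=0}^{b-1}\Bigl[(\log\Gamma)'\Bigl(\frac{x-j}2\Bigr)-\log\frac x2\Bigr]+\frac{b(b+1)}{4x}\le-\frac1{x^2}\sum_{j=0}^{b-1}\Bigl(\frac{j^2}4+\frac17\Bigr)\le-\frac{cb^3}{x^2}.$$
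Integrating over $[N-a,N]$ gives the lower bound $c\,sab^3/N^2=c\,spr\,b^2/N^2$. ∎
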